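# Nonexpansive Retracts of $L_1$ and Hybrid Steepest Descent over Fixed Point Sets without Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be the real space $L_1(\mu)$ of a $\sigma$-finite measure. We prove that a nonempty subset of $E$, convex or not, is a nonexpansive retract of $E$ if and only if it is closed, is stable under the pointwise median, and has no Boolean interval. Next, let $T:E\to E$ be nonexpansive with $K=\mathrm{Fix}(T)\neq\emptyset$, and let $G:E\to E$ be Lipschitzian and strongly accretive. Let $\delta>0$, $\sigma\in(0,1)$ and $\lambda_n\in[0,1]$, with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. If $K$ has no corner, then $x_{n+1}=(1-\sigma)x_n+\sigma[Tx_n-\delta\lambda_{n+1}G(Tx_n)]$ converges in norm to the unique solution of the variational inequality $\mathrm{VI}(G,K)$. A nonlinear mean ergodic theorem follows for the same maps $T$. When $E$ is infinite dimensional and $K$ is convex, the condition is exact: if $K$ has a corner, the method diverges for some $G$ and some nonexpansive map with fixed point set $K$.

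## 1. Introduction

Let $E$ be a real Banach space with normalized duality mapping $J$. Given $G:E\to E$ and a nonempty set $K\subset E$, the problem $\mathrm{VI}(G,K)$ asks for $x^*\in K$ such that

$$\text{for each } y\in K \text{ there is } j\in J(y-x^*) \text{ with } \langle Gx^*,j\rangle\ge0. \tag{1.1}$$

We call $G$ *$\eta$-strongly accretive*, where $\eta>0$, if each pair $x,y$ admits $j\in J(x-y)$ with $\langle Gx-Gy,j\rangle\ge\eta\|x-y\|^2$. A *nonexpansive retract* of $E$ is the range of an idempotent nonexpansive self-map of $E$.

Suppose that $K=\mathrm{Fix}(T)$ for a nonexpansive $T:E\to E$, and that $G$ is Lipschitzian and strongly accretive. The hybrid steepest descent method is

$$x_{n+1}=(1-\sigma)x_n+\sigma\big[Tx_n-\delta\lambda_{n+1}G(Tx_n)\big],\qquad n\ge0. \tag{1.2}$$

Its convergence in Hilbert spaces, for $\sigma=1$ and suitable steps, is due to Yamada [1] and to Xu and Kim [2]. Chidume, Chidume and Ali [3] took $\sigma\in(0,1)$ and small $\delta$. Working in $q$-uniformly smooth spaces, $q\ge2$, they needed only the step conditions

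$$\text{C1: }\lambda_n\to0,\qquad \text{C2: }\sum\lambda_n=\infty. \tag{1.3}$$

For $Gx=x-u$ and $\sigma=\delta=1$, (1.2) is Halpern's iteration [4]. Its theory was developed by Reich [5], Wittmann [6], and Shioji and Takahashi [7], among others.

These results rely on smoothness of the norm, and they do not reach $L_1$. That space is the natural setting for conservation laws and nonlinear diffusion, but its fixed point sets may be nonconvex and need not be retracts. For instance, Alspach's map [8], composed with a truncation, is a nonexpansive self-map of $L_1[0,1]$ with exactly two fixed points.

There are positive results for special classes of maps. Krengel, Lin and Wittmann [9] obtained weak convergence of averaged iterates for order preserving maps that decrease the supremum norm. Lin and Wittmann [10] obtained almost everywhere convergence of Halpern-type averages for certain positively homogeneous, order preserving maps whose fixed points are the constants. Zeros of accretive operators in $L_1$ are studied in [11].

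As for retracts, the linear ones were determined by Douglas [12]. The nonlinear problem was studied in general Banach spaces by Beauzamy and Maurey [13] and in $L_1(0,1)$ by Enflo [14]. We have not been able to consult [14], and we claim no priority for the convex case, Corollary 3.5(a). The discrete analogues are Bandelt's description of the retracts of hypercubes [15] and Feder's work on nonexpansive maps of hypercubes [16].

This paper determines all nonexpansive retracts of $L_1$ and gives a convergence criterion for (1.2) in that space. Two notions are needed. For $a,b\in L_1$, let $[a,b]$ be the set of functions whose values lie between those of $a$ and $b$ almost everywhere.

**Definition 1.1.** Let $K\subset L_1$.

(a) For distinct $a,b\in K$, the set $K\cap[a,b]$ is a *Boolean interval* of $K$ if for each $c\in K\cap[a,b]$ there is $c'\in K$ with $[c,c']=[a,b]$.

(b) A point $z\in K$ is a *corner* of $K$ if there are $h\in L_1$ and $c>0$ such that

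$$\|z+th-k\|\ge\|z-k\|+ct\qquad\text{for all } t>0 \text{ and all } k\in K \text{ with } \|k-z\|<c. \tag{1.4}$$

A two-point set is a Boolean interval. So is the connected set of all indicator functions in $L_1[0,1]$. The origin is a corner of the positive cone, whereas the constant functions on $[0,1]$ form a set without corners.

We prove the following for real $L_1$ over a $\sigma$-finite measure.

1. The nonexpansive retracts are exactly the nonempty closed sets that are stable under the pointwise median and have no Boolean interval (Theorem 3.4).
2. If $\mathrm{Fix}(T)$ is nonempty and has no corner, then $\mathrm{VI}(G,\mathrm{Fix}(T))$ has exactly one solution. For $\sigma\in(0,1)$ and any $\delta>0$, (1.2) converges to it in norm under C1 and C2 (Theorem 3.9). No convexity, compactness or order preservation is assumed.
3. In infinite dimension, every convex fixed point set with a corner is the fixed point set of a nonexpansive map for which (1.2), with suitable $G$ and steps, diverges (Theorem 3.12).

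## 2. Preliminaries

From now on $E=L_1(\Omega,\mu)$ is real and $\mu$ is $\sigma$-finite. After a change of density we may assume that $\mu(\Omega)=1$. We put $\operatorname{sgn}0=0$ and $t^\pm=\max\{\pm t,0\}$.

Let $m(a,b,c)$ denote the pointwise median of three functions. A *median set* is a subset of $E$ closed under $m$. A finite set generates a finite median set. Indeed, every generated function equals one of the generators on each of the finitely many sets where the ordering of the generators is fixed.

The map $m(a,b,\cdot)$ is a nonexpansive retraction onto $[a,b]$, and

$$2\operatorname{dist}(x,[a,b])=\|x-a\|+\|x-b\|-\|a-b\|. \tag{2.1}$$

The median $x=m(a,b,c)$ is the only common point of $[a,b]$, $[b,c]$ and $[a,c]$. So (2.1) gives

$$\|y-k\|\le\|x-k\|\ \text{ for } k=a,b,c\quad\Longrightarrow\quad y=x. \tag{2.2}$$

In particular, the fixed points of a nonexpansive self-map of $E$ form a closed median set.

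The one-sided derivative of the norm is

$$\tau(x,h):=\inf_{t>0}\frac{\|x+th\|-\|x\|}{t}=\int h\operatorname{sgn}x+\int_{\{x=0\}}|h|=\|h\|-2\int_{\{hx<0\}}|h|. \tag{2.3}$$

It is upper semicontinuous in $x$. Condition (1.1) says that $\tau(y-x^*,Gx^*)\ge0$ for all $y\in K$. A set $K$ has no corner if and only if, for all $z\in K$, $h\in E$ and $\varepsilon>0$,

$$\text{there is } k\in K \text{ with } \|k-z\|<\varepsilon \text{ and } \tau(z-k,h)<\varepsilon. \tag{2.4}$$

A *mean* is a positive linear functional $M$ on $\ell_\infty$ that extends the ordinary limit. The next five facts are known.

**Lemma 2.1** (see [17, Chapter IV]). *There is a norm one projection of $E^{**}$ onto $E$. Composing it with the weak\* limit along an ultrafilter $\mathcal U$ gives a linear map $\operatorname{Lim}$ from bounded families in $E$ to $E$. This map fixes constant families, and $\|\operatorname{Lim}y_i\|\le\lim_{\mathcal U}\|y_i\|$.*

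**Lemma 2.2** (see [18]). *Let $\{x_n\}$ and $\{w_n\}$ be bounded sequences in a Banach space, with $x_{n+1}=(1-\sigma)x_n+\sigma w_n$ and $0<\sigma<1$. If $\limsup(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|w_n-x_n\|\to0$.*

**Lemma 2.3** (see [19]). *If $0\le a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$, then $a_n\to0$.*

**Lemma 2.4** (Young measures). *Let $\{x_n\}$ be bounded in $E$ and let $M$ be a mean. Then $\Phi(y)=M\|x_n-y\|$ has the form*

$$\Phi(y)=\mathrm{const}+\int\phi(\omega,y(\omega))\,d\mu,\qquad \phi(\omega,s)=\int_{\mathbb R}|t-s|\,d\nu_\omega(t), \tag{2.5}$$

*where $\{\nu_\omega\}$ is a measurable family of probability measures with $\iint|t|\,d\nu_\omega\,d\mu<\infty$.*

*Proof.* The positive functional $f\mapsto M\int f(\omega,x_n(\omega))\,d\mu$ on $L_1(\mu;C[-\infty,\infty])$ is represented by a weak\* measurable family of probability measures $\nu_\omega$. Testing with $\min\{|t|,N\}$ gives $\iint|t|\,d\nu_\omega\,d\mu\le\sup\|x_n\|$. Testing with $|t-y(\omega)|-|t|$ gives (2.5). □

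**Lemma 2.5.** *If $G:E\to E$ is continuous and $\eta$-strongly accretive, then $\int(Gx-Gy)\operatorname{sgn}(x-y)\ge\eta\|x-y\|$ for all $x,y\in E$.*

*Proof.* For $t>0$, the functions $x\pm t1_{\{x=y\}}-y$ vanish almost nowhere, so $J$ is single valued at them. Apply the hypothesis to $x\pm t1_{\{x=y\}}$ and $y$, let $t\downarrow0$, and average the two inequalities. □

## 3. Main results

We begin by constructing nonexpansive maps that fix a given median set. The construction is used both to describe the retracts and to produce divergence. In the first lemma, the exchange argument for independent sets goes back to Nemhauser and Trotter [20]. The final cancellation step is a continuous form of a gate used in the theory of stable networks [16].

**Lemma 3.1.** *Consider a graph on $\{1,\dots,N\}$, with loops allowed. For $y\in\mathbb R^N_+$ put $y(C)=\sum_{i\in C}y_i$ and*

$$w(y)=\max\{y(I)-y(I^c): I \text{ independent}\}.$$

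*There is a map $(r,g):\mathbb R^N_+\to\mathbb R^N_+\times\mathbb R_+$, nonexpansive for the $\ell_1$ norms, such that $\|r(y)\|=w(y)^+$ and $g(y)=w(y)^-$. Moreover, $r(y)=y$ whenever the support of $y$ is independent.*

*Proof.* Let $\partial C$ be the set of vertices adjacent to some vertex of $C$, and put $f(C)=y(C)-y(\partial C)$. Since $\partial(C\cup C')=\partial C\cup\partial C'$ and $\partial(C\cap C')\subset\partial C\cap\partial C'$,

$$f(C\cap C')+f(C\cup C')\ge f(C)+f(C'). \tag{3.1}$$

Let $D_i=\max\{f(C):C\subset\{1,\dots,i\}\}$, so that $D_0=0$. Provisionally, set

$$r_i=D_i-D_{i-1},\qquad g=D_N-w.$$

Clearly $r_i\ge0$ and $\|r\|-g=w$. Also $g\ge0$, because $\partial I\subset I^c$ for independent $I$. If $y$ has independent support, then $(r,g)=(y,0)$.

Fix $y$. We claim that there are sets

$$\emptyset=C_0\subset C_1\subset\dots\subset C_N\subset I, \tag{3.2}$$

where $C_i$ attains $D_i$, and $I$ is independent and attains $w$.

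For any $C$, the set $C'=C\setminus\partial C$ is independent and $\partial C'\subset\partial C\setminus C$, so $f(C')\ge f(C)$. Hence $C_N$ can be chosen independent. Given $C_i$, take any $C$ attaining $D_{i-1}$. By (3.1), $C_{i-1}=C\cap C_i$ also attains $D_{i-1}$.

Now put $C=C_N$ and let $I_0$ be an independent set attaining $w$. From

$$f(C)\ge f(C\cap I_0)\ge y(C\cap I_0)-y(\partial C\setminus I_0)$$

we get $y(C\setminus I_0)\ge y(\partial C\cap I_0)$. So the independent set $I=(I_0\setminus\partial C)\cup C$ attains $w$. This proves the claim.

Put $v_i=1_{C_i}-1_{\partial C_i}$ for $i\le N$, and $v_{N+1}=1_I-1_{I^c}$. By (3.2), as $i$ increases, each coordinate of $v_i$ changes exactly once, from $0$ to $\pm1$. Therefore the linear map

$$u\mapsto\big(\langle v_1-v_0,u\rangle,\dots,\langle v_N-v_{N-1},u\rangle,\langle v_N-v_{N+1},u\rangle\big)$$

is an $\ell_1$ contraction. It agrees with $(r,g)$ at $y$, and only finitely many such linear maps occur as $y$ varies. On any segment, $(r,g)$ is continuous and piecewise affine, so on each piece it equals one of these contractions. Hence $(r,g)$ is nonexpansive.

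Finally, for $i=1,\dots,N$ in turn, replace $(r_i,g)$ by $((r_i-g)^+,(r_i-g)^-)$. Each replacement is nonexpansive, preserves $\|r\|-g$, and changes nothing if $g=0$. At the end, $g=0$ or $r=0$, which gives the stated formulas. □

**Lemma 3.2.** *Let $K\subset E$ be a median set containing $0$, and put $\Delta(x)=\sup_{k\in K}(\|k\|-\|k-x\|)$. There is a map $S:E\to E$, fixing every point of $K$, such that for all $x,y\in E$,*

$$\|Sx\|\le\Delta(x)^+,\qquad \|Sx-Sy\|+|\Delta(x)^--\Delta(y)^-|\le\|x-y\|. \tag{3.3}$$

*Proof.* Suppose first that $K$ is finite. Let $\bar\mu$ be the product of $\mu$ and Lebesgue measure, and put

$$\Gamma(x)=\{(\omega,t):0<t<x(\omega)\ \text{ or }\ x(\omega)<t<0\}.$$

Then $\bar\mu(\Gamma(x)\triangle\Gamma(y))=\|x-y\|$. Also, $\Gamma(m(a,b,c))$ consists of the points lying in at least two of $\Gamma(a),\Gamma(b),\Gamma(c)$.

Let $V_1,\dots,V_N$ be the non-null atoms of the algebra of subsets of $\Omega\times\mathbb R$ generated by the sets $\Gamma(k)$, $k\in K$. Define $A:E\to\mathbb R_+^N$ by $(Ax)_i=\bar\mu(\Gamma(x)\cap V_i)$. Define $B:\mathbb R^N\to E$ by $By=\sum y_ib_i$, where

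$$b_i(\omega)=\frac1{\bar\mu(V_i)}\int 1_{V_i}(\omega,t)\operatorname{sgn}t\,dt,$$

and $b_i=0$ if $\bar\mu(V_i)=\infty$. Both maps are nonexpansive, $\|Ax\|=\|x\|$, and $BAk=k$ for $k\in K$.

Let $I_k$ be the support of $Ak$. Join $i$ and $j$, possibly equal, if no $I_k$ contains both. Each $I_k$ is then independent. Conversely, each independent set $I$ lies in some $I_k$. This is clear if $|I|\le2$. Otherwise choose distinct $i_1,i_2,i_3\in I$ and, by induction, $k_l\in K$ with $I\setminus\{i_l\}\subset I_{k_l}$. Then $I\subset I_{m(k_1,k_2,k_3)}$. It follows that

$$w(Ax)=2\max_{k\in K}\bar\mu(\Gamma(x)\cap\Gamma(k))-\|x\|=\Delta(x).$$

By Lemma 3.1, $S=B\circ r\circ A$ has the required properties.

In general, the finite median sets $F$ with $0\in F\subset K$ form a directed family, and $\Delta_F\uparrow\Delta$ pointwise. Take an ultrafilter containing the tails of this family and put $Sx=\operatorname{Lim}S_Fx$. Then $S$ fixes $K$, and Lemma 2.1 gives (3.3). □

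The hypothesis on $x$ in the next lemma says that $\|x-\cdot\|$ is an extremal function on $K$ in the sense of Isbell [21].

**Lemma 3.3.** *Let $K$ be a nonempty closed median set with no Boolean interval. If $x\in E$ satisfies $\inf_{k\in K}\operatorname{dist}(x,[c,k])=0$ for every $c\in K$, then $x\in K$.*

*Proof.* Fix $a_0,b_0\in K$, and put $\pi=m(a_0,b_0,\cdot)$ and $y=\pi x$. Since $x$ is a limit of such points $y$, it suffices to show that $y\in K$.

After multiplying by a function with values $\pm1$, we may assume that $a_0\le b_0$. On $L=K\cap[a_0,b_0]$ we have $u\wedge v=m(u,v,a_0)$ and $u\vee v=m(u,v,b_0)$. So $L$ is a closed, order bounded sublattice of $E$. It therefore contains the supremum and the infimum of each of its nonempty subsets.

Let $a$ be the largest element of $L$ below $y$, and $b$ the smallest element of $L$ above $y$. Given $c\in K\cap[a,b]$, choose $k_n\in K$ with $\operatorname{dist}(x,[c,k_n])\le2^{-n}$. The nonexpansive map $\pi$ sends $[c,k_n]$ into $[c,\pi k_n]$, so $\operatorname{dist}(y,[c,\pi k_n])\le2^{-n}$. Hence, almost everywhere, the distance from $y(\omega)$ to the segment joining $c(\omega)$ and $\pi k_n(\omega)$ tends to $0$.

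Put $v=\limsup\pi k_n\in L$. Then $c\wedge v\le y\le c\vee v$, so $c\wedge v\le a$ and $c\vee v\ge b$. Thus $c'=m(a,b,v)\in K$ satisfies $[c,c']=[a,b]$. As $K$ has no Boolean interval, $a=b=y$. □

We can now describe the retracts. The use of a minimal nonexpansive map follows Bruck [22].

**Theorem 3.4.** *For a nonempty set $K\subset E$, the following are equivalent.*

(i) *$K$ is a nonexpansive retract of $E$.*

(ii) *For each $x\in E$ there is $z\in K$ with $\|z-k\|\le\|x-k\|$ for all $k\in K$.*

(iii) *$K$ is a closed median set with no Boolean interval.*

*Proof.* Clearly (i) implies (ii).

Assume (ii). If $x\in\overline K$, the corresponding $z$ equals $x$, so $K$ is closed. By (2.2), $K$ is a median set. Suppose that $K\cap[a,b]$ is a Boolean interval, and let $z$ correspond to $x=(a+b)/2$. By (2.1), $z\in[a,b]$, so there is $z'\in K$ with $\{z(\omega),z'(\omega)\}=\{a(\omega),b(\omega)\}$ almost everywhere. Then $\|z-z'\|=\|a-b\|=2\|x-z'\|$, contrary to (ii). This proves (iii).

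Assume (iii). Let $\mathcal S$ be the set of nonexpansive self-maps of $E$ that fix every point of $K$. Write $S\preceq S'$ if $\|Sx-k\|\le\|S'x-k\|$ for all $x\in E$ and $k\in K$. Applying $\operatorname{Lim}$ pointwise along a chain produces a lower bound for that chain. By Zorn's lemma, this preorder has a minimal element $R$. Since $SR\preceq R$, every $x\in R(E)$ satisfies

$$\|Sx-k\|=\|x-k\|\qquad\text{for all } S\in\mathcal S,\ k\in K.$$

Fix such an $x$ and let $c\in K$. Lemma 3.2, applied with $c$ as the origin, gives

$$\|x-c\|\le\Big(\sup_{k\in K}\big(\|k-c\|-\|k-x\|\big)\Big)^+.$$

By (2.1), $\inf_{k\in K}\operatorname{dist}(x,[c,k])=0$. Lemma 3.3 now shows that $x\in K$. So $R$ is a nonexpansive retraction onto $K$. □

**Corollary 3.5.** *Let $K\subset E$ be nonempty.*

(a) *If $K$ is convex, the following are equivalent: $K$ is a nonexpansive retract; $K$ is the fixed point set of a nonexpansive self-map of $E$; $K$ is a closed median set.*

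(b) *If $K$ is isometric to a nonexpansive retract of a real $\sigma$-finite $L_1$ space, then $K$ is a nonexpansive retract of $E$.*

(c) *If $\mathrm{VI}(G,K)$ is solvable for every map $Gx=x-u$, $u\in E$, then $K$ is a nonexpansive retract.*

*Proof.* A Boolean interval $K\cap[a,b]$ does not contain $(a+b)/2$, which gives (a). By (2.1), condition (iii) depends only on the metric of $K$, which gives (b). In (c), a solution $z$ satisfies $\|k-z\|\le\|k-u\|$ for all $k\in K$, which is condition (ii). □

We turn to convergence. In Lemmas 3.6–3.8, $T:E\to E$ is nonexpansive and $K=\mathrm{Fix}(T)\neq\emptyset$. As in [3, 7], we use generalized limits and a mean distance function. The new difficulty is that this function is not differentiable. We overcome it by approaching a fixed point through other fixed points with suitably chosen signs.

Call a functional $\Phi$ of the form (2.5) *admissible* if $\Phi(Ty)\le\Phi(y)$ for all $y\in E$. We need two examples. One is $M\|x_n-\cdot\|$, where $\{x_n\}$ is bounded and $\|x_n-Tx_n\|\to0$. The other is a finite convex combination of the functions $\|k-\cdot\|$, $k\in K$.

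Given $\Phi$ and $z\in E$, let $d_-(\omega)$ and $d_+(\omega)$ be the left and right derivatives of $\phi(\omega,\cdot)$ at $z(\omega)$. Thus $-1\le d_-\le d_+\le1$.

**Lemma 3.6.** *Let $\Phi$ be admissible and let $p\in K$. For all $s>0$ outside a countable set, the function $t\mapsto\phi(\omega,t)+s|t-p(\omega)|$ has a unique minimizer $q_s(\omega)$ for almost every $\omega$, and $q_s\in K$. Moreover, there is $z\in K$ at which $d_-\le0\le d_+$.*

*Proof.* The minimizers of $\phi(\omega,\cdot)$ are the medians of $\nu_\omega$. Let $z(\omega)$ be the one nearest to $p(\omega)$. Then $|z(\omega)|\le2\int|t|\,d\nu_\omega$, so $z\in E$.

For $s>0$, the minimizers in the statement form an interval $I_s(\omega)$, with measurable endpoints, lying between $p(\omega)$ and $z(\omega)$. If $s<s'$, $t\in I_s$ and $t'\in I_{s'}$, adding the two minimality inequalities gives $|t'-p|\le|t-p|$. So these intervals have disjoint interiors, and $\sum_s\int|I_s|\,d\mu\le\|z-p\|$. Hence, outside a countable set of values of $s$, $I_s$ is almost everywhere a single point $q_s$.

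For such $s$, the function $q_s$ is the unique minimizer of $\Phi+s\|\cdot-p\|$ on $E$. Since $T$ does not increase this functional, $Tq_s=q_s$. Finally, $q_s\to z$ in $E$ as $s\downarrow0$, by dominated convergence. So $z\in K$. □

For $z\in K$ and $\varepsilon>0$ define

$$K_\varepsilon(z)=\{k\in K:\|k-z\|<\varepsilon,\ \mu\{k=z\}<\varepsilon\},\qquad \mathcal C_z=\bigcap_{\varepsilon>0}\overline{\operatorname{conv}}\,\{\operatorname{sgn}(k-z):k\in K_\varepsilon(z)\},$$

with closures taken in $E$. The set $\mathcal C_z$ is closed and convex. By the Hahn–Banach theorem and the density of $L_\infty$ in $E$, a function $\xi$ with $|\xi|\le1$ lies in $\mathcal C_z$ if and only if, for all $h\in E$ and $\varepsilon>0$,

$$\text{there is } k\in K_\varepsilon(z) \text{ with } \int h\operatorname{sgn}(k-z)>\int h\xi-\varepsilon. \tag{3.4}$$

**Lemma 3.7.** *Suppose that $K$ has no corner. Let $z\in K$, and let $\psi:[-1,1]\to[-1,1]$ be odd, nondecreasing and continuously differentiable. Then:*

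(a) *$\operatorname{sgn}(q-z)\in\mathcal C_z$ for every $q\in K$; in particular, $0\in\mathcal C_z$;*

(b) *$-\frac12\big(\psi(d_+)+\psi(d_-)\big)\in\mathcal C_z$ for every admissible $\Phi$;*

(c) *$\psi(\xi)\in\mathcal C_z$ for every $\xi\in\mathcal C_z$.*

*Proof.* (a) We use repeatedly that, if $k'\to k$ in $E$, then $\operatorname{sgn}(k'-z)\to\operatorname{sgn}(k-z)$ in measure on $\{k\ne z\}$.

*Step 1: $0\in\mathcal C_z$.* Let $k\in K$, and suppose that $Z=\{k=z\}$ has positive measure. Apply (2.4) at $k$ with $h=1_Z$. By (2.3), we obtain points $k'\to k$ in $K$ with $\mu(Z\cap\{k'>k\})\ge\frac12\mu(Z)-o(1)$. So $\mu\{k'=z\}\le\frac23\mu(Z)$ for suitable $k'\in K$ arbitrarily near $k$. Repeating this, we can approximate $k$ by points $k'\in K$ with $\mu\{k'=z\}$ as small as we like.

Now let $h\in E$ and $\varepsilon>0$. By (2.4), this approximation, and the upper semicontinuity of $\tau$, there is $k\in K_\varepsilon(z)$ with $\tau(z-k,h)<\varepsilon$. Then $\int h\operatorname{sgn}(k-z)>-\varepsilon$, which is (3.4) for $\xi=0$.

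*Step 2: for each $y\in K$ there are $v_i\in K$ with $v_i\to z$ and $\operatorname{sgn}(v_i-z)\to\operatorname{sgn}(y-z)$ in measure.* Let $v\in K\cap[z,y]$, and suppose that $Z=\{v=z\ne y\}$ has positive measure. Apply (2.4) at $z$ with $h=1_Z\operatorname{sgn}(y-z)$. We obtain $k\in K$, arbitrarily near $z$, such that $h(k-z)>0$ on at least a third of $Z$.

Put $v'=m(v,y,k)\in K\cap[v,y]$. Since $v=m(v,y,z)$, we have $\|v'-v\|\le\|k-z\|$. Also $v'\ne z$ wherever $v\ne z$ or $h(k-z)>0$. So $\mu\{v'=z\ne y\}\le\frac23\mu(Z)$. Starting from $v=z$ and repeating proves the claim.

*Step 3.* Let $q\in K$ and $h\in E$. By Step 1 at the point $q$, there are $y_i\to q$ in $K$ with $\mu\{y_i=q\}\to0$ and $\liminf\int_{\{q=z\}}h\operatorname{sgn}(y_i-q)\ge0$. Consequently,

$$\mu\{y_i=z\}\to0,\qquad \liminf\int h\operatorname{sgn}(y_i-z)\ge\int h\operatorname{sgn}(q-z).$$

By Step 2, we can replace the $y_i$ by points of $K$ that tend to $z$ and keep these two properties. Thus (3.4) holds for $\xi=\operatorname{sgn}(q-z)$.

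(b) For $s>0$ put $\xi_\pm=1_{\{d_+<\pm s\}}-1_{\{d_->\pm s\}}$. Let $p\in K$, and let $q_s$ be as in Lemma 3.6. On $\{p>z\}$, the function minimized by $q_s(\omega)$ has one-sided derivatives $d_--s$ and $d_+-s$ at $z(\omega)$. On $\{p<z\}$ they are $d_-+s$ and $d_++s$. Hence

$$\operatorname{sgn}(q_s-z)=\xi_+\ \text{ on } \{p>z\},\qquad \operatorname{sgn}(q_s-z)=\xi_-\ \text{ on } \{p<z\}. \tag{3.5}$$

Since $0\in\mathcal C_z$, there are finitely supported probability measures on $K_{1/n}(z)$ under which the averages of $\operatorname{sgn}(p-z)$ tend to $0$ in $E$. The averages of $1_{\{p=z\}}$ also tend to $0$. So the averages of $1_{\{p>z\}}$ and of $1_{\{p<z\}}$ both tend to $\frac12$.

Only countably many points $p$ occur here. Averaging (3.5) and using (a), we therefore get $\frac12(\xi_++\xi_-)\in\mathcal C_z$ for all but countably many $s$.

Put $\chi_s(t)=1_{\{t>s\}}-1_{\{t<-s\}}$. For all but countably many $s$ we have $|d_\pm|\ne s$ almost everywhere, and then

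$$\xi_++\xi_-=-\chi_s(d_+)-\chi_s(d_-).$$

Finally, $\psi=\int_0^1\chi_s\,\psi'(s)\,ds$, where $\psi'\ge0$ and $\int_0^1\psi'\le1$. As $\mathcal C_z$ is closed, convex and contains $0$, (b) follows.

(c) Choose convex combinations $\xi_n=\sum_i\rho_i\operatorname{sgn}(k_i-z)\to\xi$, with $k_i\in K_{1/n}(z)$. The admissible functional $\sum_i\rho_i\|k_i-\cdot\|$ has

$$d_\pm=-\xi_n\pm\sum_i\rho_i1_{\{k_i=z\}}.$$

Both functions tend to $-\xi$ in $E$. Apply (b) and let $n\to\infty$. □

The next lemma takes the place of the uniform continuity of the duality mapping.

**Lemma 3.8.** *Suppose that $K$ has no corner. Let $\{x_n\}$ be bounded with $\|x_n-Tx_n\|\to0$, and let $M$ be a mean. For $z\in K$ and $g\in E$ put*

$$\Lambda(z,g)=\liminf_{k\to z,\ k\in K}\ M\Big(-\int g\operatorname{sgn}(x_n-k)\Big).$$

(a) *There is $z\in K$ such that $\Lambda(z,g)\le0$ for all $g\in E$.*

(b) *If $z\in K$ and $\tau(k-z,g)\ge0$ for all $k\in K$, then $\Lambda(z,g)\le0$.*

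*Proof.* Let $\Phi=M\|x_n-\cdot\|$. By (2.3), for $t>0$,

$$M\Big(-\int g\operatorname{sgn}(x_n-k)\Big)\le\frac{\Phi(k+tg)-\Phi(k)}t. \tag{3.6}$$

As $t\downarrow0$, the right side tends to $\int g\,\phi'(\omega,k(\omega))\,d\mu$. Here $\phi'$ is the right derivative where $g>0$ and the left derivative elsewhere.

Let $z\in K$ and $\xi\in\mathcal C_z$. By (3.4), there are $k_i\in K_{2^{-i}}(z)$ with

$$\int g\,(d_+-d_-)\operatorname{sgn}(k_i-z)<\int g\,(d_+-d_-)\,\xi+2^{-i}.$$

For almost every $\omega$, we have $k_i(\omega)\to z(\omega)$, and $k_i(\omega)\neq z(\omega)$ for large $i$. Since $\phi(\omega,\cdot)$ is convex, both of its one-sided derivatives at $k_i(\omega)$ equal

$$\tfrac12(d_++d_-)+\tfrac12(d_+-d_-)\operatorname{sgn}(k_i-z)+o(1).$$

Dominated convergence gives

$$\Lambda(z,g)\le\frac12\int g\,\big[d_++d_-+(d_+-d_-)\,\xi\big]\qquad\text{for every } \xi\in\mathcal C_z. \tag{3.7}$$

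(a) By Lemma 3.6, choose $z\in K$ with $d_-\le0\le d_+$. Let $\theta>0$ and $c=\log(1+1/\theta)$. Lemma 3.7(b), with $\psi(t)=c^{-1}\log(1+|t|/\theta)\operatorname{sgn}t$, gives

$$\frac1{2c}\log\frac{\theta-d_-}{\theta+d_+}\in\mathcal C_z.$$

Lemma 3.7(c), with $\psi(t)=\tanh(ct)$, then gives

$$\xi=-\frac{d_++d_-}{2\theta+d_+-d_-}\in\mathcal C_z.$$

For this $\xi$, the bracket in (3.7) equals $-2\theta\xi$. So $\Lambda(z,g)\le\theta\|g\|$, and we let $\theta\downarrow0$.

(b) By hypothesis, $\int g\operatorname{sgn}(k-z)\ge-\int_{\{k=z\}}|g|$ for all $k\in K$. Hence $\int g\xi\ge0$ for all $\xi\in\mathcal C_z$. Lemma 3.7(b), with $\psi(t)=t$, now gives $\int g\,(d_++d_-)\le0$. Take $\xi=0$ in (3.7). □

**Theorem 3.9.** *Let $T:E\to E$ be nonexpansive, and suppose that $K=\mathrm{Fix}(T)$ is nonempty and has no corner. Let $G:E\to E$ be $\eta$-strongly accretive and $\kappa$-Lipschitzian. Then $\mathrm{VI}(G,K)$ has exactly one solution $x^*$.*

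*Let $\delta>0$ and $\sigma\in(0,1)$, and let $\{\lambda_n\}\subset[0,1]$ satisfy* C1 *and* C2. *For every $x_0\in E$, the sequence* (1.2) *converges in norm to $x^*$. The same holds for $\sigma=1$, provided that $\|x_{n+1}-x_n\|\to0$.*

*Proof.* Put $\theta_n=\delta\lambda_{n+1}$ and $w_n=Tx_n-\theta_nG(Tx_n)$, so that $x_{n+1}=(1-\sigma)x_n+\sigma w_n$.

*Step 1: boundedness and asymptotic regularity.* Let $k\in K$. We have

$$\|Gw_n-G(Tx_n)\|\le\kappa\theta_n\big(\|Gk\|+\kappa\|x_n-k\|\big).$$

Integrating $w_n-k$ against its sign and using Lemma 2.5, we obtain

$$(1+\eta\theta_n)\|w_n-k\|\le(1+\kappa^2\theta_n^2)\|x_n-k\|+\theta_n(1+\kappa\theta_n)\|Gk\|.$$

For large $n$ we have $\kappa^2\theta_n\le\eta/2$ and $\kappa\theta_n\le1$. Then $\|w_n-k\|\le\max\{\|x_n-k\|,4\|Gk\|/\eta\}$, and the same bound holds for $\|x_{n+1}-k\|$. So $\{x_n\}$ is bounded.

It follows that $\|w_{n+1}-w_n\|\le\|x_{n+1}-x_n\|+o(1)$. Hence $\|w_n-x_n\|\to0$, by Lemma 2.2 if $\sigma<1$ and by assumption if $\sigma=1$. Therefore

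$$\|x_n-Tx_n\|\to0,\qquad \varepsilon_n:=\kappa\|x_{n+1}-Tx_n\|\to0.$$

Put $\alpha_n=\sigma\theta_n$ and, for $k\in K$, put $j_n^k=\operatorname{sgn}(x_{n+1}-k)$. Integrating $x_{n+1}-k$ against $j_n^k$ gives

$$\|x_{n+1}-k\|\le\|x_n-k\|-\alpha_n\int j_n^k\,Gx_{n+1}+\alpha_n\varepsilon_n. \tag{3.8}$$

By Lemma 2.5,

$$\int j_n^k\,Gx_{n+1}\ge\eta\|x_{n+1}-k\|+\int j_n^k\,Gk. \tag{3.9}$$

*Step 2: existence of a solution.* By C2, any weak\* cluster point $M$ of the functionals

$$b\mapsto\sum_{n<N}\alpha_nb_n\Big/\sum_{n<N}\alpha_n$$

is a mean. Summing (3.8) gives

$$M\Big(\int j_n^k\,Gx_{n+1}\Big)\le0\qquad\text{for all } k\in K. \tag{3.10}$$

Let $z$ be the point given by Lemma 3.8(a) for the sequence $\{x_{n+1}\}$. By (3.9), (3.10) and the continuity of $G$,

$$\eta\,M\|x_{n+1}-z\|\le\Lambda(z,Gz)\le0.$$

Thus $M\|x_{n+1}-y\|=\|z-y\|$ for all $y\in E$, and we may replace $Gx_{n+1}$ by $Gz$ in (3.10). Now (3.6) yields $\|k-z+tGz\|\ge\|k-z\|$ for all $k\in K$ and $t>0$. So $z$ solves $\mathrm{VI}(G,K)$.

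*Step 3: convergence.* Let $x^*$ be any solution, and put $\ell=\limsup\|x_N-x^*\|$. Let $\Pi_N=\prod_{n<N}(1+\eta\alpha_n)$. By C2, $\Pi_N\to\infty$. Insert (3.9) in (3.8), multiply by $\Pi_n$, and sum. For every $k\in K$, this gives

$$\eta\|x_N-k\|\le\frac{\eta\|x_0-k\|}{\Pi_N}+\sum_{n<N}\frac{\Pi_{n+1}-\Pi_n}{\Pi_N}\Big(\varepsilon_n-\int j_n^k\,Gk\Big).$$

The weights in this sum do not depend on $k$. Along a sequence of indices $N$ with $\|x_N-x^*\|\to\ell$, they have a weak\* cluster point $M'$, which is a mean. Hence

$$\eta\big(\ell-\|k-x^*\|\big)\le M'\Big(-\int j_n^k\,Gx^*\Big)+\kappa\|k-x^*\|\qquad\text{for all } k\in K.$$

Lemma 3.8(b), applied to $M'$, $z=x^*$ and $g=Gx^*$, gives $\ell=0$. Since $\{x_n\}$ converges to every solution, the solution is unique. □

Theorem 3.9 yields $L_1$ versions of the theorems of Reich [5] and Wittmann [6]. Recall that a retraction $Q$ is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u$ and all $t\ge0$.

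**Corollary 3.10.** *Let $T:E\to E$ be nonexpansive, and suppose that $K=\mathrm{Fix}(T)$ is nonempty and has no corner. There is a sunny nonexpansive retraction $Q$ of $E$ onto $K$ with the following property. For each $u\in E$, the sequence*

$$x_0=u,\qquad x_n=\frac{u+nTx_{n-1}}{n+1} \tag{3.11}$$

*converges in norm to $Qu$, and so does the path $y_t=tu+(1-t)Ty_t$ as $t\downarrow0$.*

*Proof.* Let $Qu$ be the solution of $\mathrm{VI}(G,K)$ for $Gx=x-u$. The sequence (3.11) is (1.2) with $\sigma=\delta=1$ and $\lambda_n=1/(n+1)$. It is bounded, and

$$\|x_{n+1}-x_n\|\le(1-\lambda_{n+1})\|x_n-x_{n-1}\|+O(n^{-2}).$$

By Lemma 2.3 and Theorem 3.9, $x_n\to Qu$. Each $x_n$ is a nonexpansive function of $u$ that fixes $K$, so $Q$ is a nonexpansive retraction. It is sunny by uniqueness of solutions.

For $k\in K$ we have $\|y_t-k\|\le\int(u-k)\operatorname{sgn}(y_t-k)$. So $y_t$ is bounded, and $\|y_t-Ty_t\|\to0$ as $t\downarrow0$. If $t_n\downarrow0$, Lemma 3.8(b) gives $M\|y_{t_n}-Qu\|=0$ for every mean $M$. Hence $y_t\to Qu$. □

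**Corollary 3.11.** *Let $T:E\to E$ be nonexpansive with $K=\mathrm{Fix}(T)\ne\emptyset$. The conclusions of Theorem 3.9 and Corollary 3.10 hold in each of the following cases.*

(a) *$K+\mathbb Re=K$ for some $e\in E$ that is nonzero almost everywhere.*

(b) *$K=\{k_s:s\in\mathbb R\}$, where $s\mapsto k_s$ is continuous and $k_s<k_t$ almost everywhere for $s<t$.*

*Proof.* In both cases, arbitrarily near each $z\in K$ there are $a,b\in K$ with $(a-z)(b-z)<0$ almost everywhere. Then $\tau(z-a,h)+\tau(z-b,h)=0$ for all $h$, which gives (2.4). □

For linear $T$, (3.11) is the sequence of Cesàro means. So case (a) contains the classical mean ergodic theorem for an $L_1$ contraction with an invariant function that is nonzero almost everywhere.

Our last theorem shows that, for convex sets in infinite dimension, the hypothesis of Theorem 3.9 is exact.

**Theorem 3.12.** *Let $E$ be infinite dimensional. Let $K$ be a nonempty convex set that is the fixed point set of some nonexpansive self-map of $E$. The following are equivalent.*

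(i) *$K$ has no corner.*

(ii) *The sequence* (1.2) *converges in norm for every nonexpansive $T:E\to E$ with $\mathrm{Fix}(T)=K$, and for all $G$, $\delta$, $\sigma\in(0,1)$, $\{\lambda_n\}$ and $x_0$ as in Theorem 3.9.*

*More precisely, if $K$ has a corner, there are such a map $T$ and $h\in E$ with the following property. For $Gx=x-h$, $\delta=1$, $\lambda_n=1/n$, any $\sigma\in(0,1]$ and any $x_0$, the sequence* (1.2) *has no norm convergent subsequence.*

*Proof.* By Theorem 3.9, (i) implies (ii). Suppose that $K$ has a corner. After a translation, the corner is $0$. Since $K$ is convex and $\tau(-k,h)$ depends only on $h$ and $\operatorname{sgn}k$, there are $h\in E$ and $c>0$ with

$$\tau(-k,h)\ge c\qquad\text{for all } k\in K. \tag{3.12}$$

Choose disjoint sets $\Omega_1,\Omega_2,\dots$ of positive measure, and put $B_j=\bigcup_{i\ge j}\Omega_i$. Then $\mu(B_j)\to0$. After discarding finitely many of these sets, we have $\int_{B_1}|h|<c$. So, decreasing $c$, we may assume in (3.12) that $h=0$ on $B_1$. Write $x=x'+x''$, where $x''=x1_{B_1}$.

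*Step 1: a map that transfers mass into the sets $B_j$.* The cone $\{tk':t>0,\ k\in K\}$ is an increasing union of median sets in $L_1(\Omega\setminus B_1)$, so it is a median set. Let $\Delta$ and $S$ be given by Lemma 3.2 for this cone. The function $\Delta$ is positively homogeneous, and $\Delta(h)\le-c$ by (3.12). After rescaling $h$, we have

$$\Delta(th)=-t,\qquad S(th)=0\qquad(t\ge0). \tag{3.13}$$

Define a curve $f:\mathbb R\to E$ by $f(j^2)=1_{\Omega_j}/(2\mu(\Omega_j))$ for $j\ge1$, taking $f$ affine between consecutive squares and constant on $(-\infty,1]$. Then $\|f(s)\|=\frac12$ for all $s$. On $[j^2,(j+1)^2]$, the curve has speed $1/(2j+1)$ and its values are supported in $B_j$.

Put $\gamma(t)=tf(\log(1/t))$ for $t>0$, and $\gamma(0)=0$. The speed of $\gamma$ is at most $\frac12+\frac13$. By (3.3), the map

$$Ux=Sx'+x''+\gamma\big(\Delta(x')^-\big)$$

is nonexpansive. It fixes every point of $K$.

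*Step 2: a map whose fixed point set is exactly $K$.* Let $K_j$ be the closure of $\{k1_{\Omega\setminus B_j}:k\in K\}$. This is a closed convex median set. By Corollary 3.5(a), there is a nonexpansive retraction $P_j$ of $L_1(\Omega\setminus B_j)$ onto $K_j$. Choose $c_j>0$ with $\sum c_j=1$ and $\sum_{i>j}c_i=o\big(\exp(-(j+1)^2)\big)$. Define

$$R_jx=P_j(x1_{\Omega\setminus B_j})+x1_{B_j},\qquad T=\sum_jc_j\,R_j\circ U.$$

Then $T$ is nonexpansive and fixes every point of $K$.

Conversely, let $Tx=x$, and put $y=Ux$. For $k\in K$,

$$\|x-k\|\le\sum_jc_j\|R_jy-k\|\le\|y-k\|\le\|x-k\|.$$

So $\|R_jy-k\|=\|y-k\|$ for every $j$. With $y_j=y1_{\Omega\setminus B_j}$, it follows that $\|P_jy_j-v\|=\|y_j-v\|$ for all $v\in K_j$. Taking $v=P_jy_j$ shows that $y_j\in K_j$.

Hence $y$ is the almost everywhere limit of a sequence $\{k_n\}\subset K$. Put $a_n=|k_n-y|$. Then

$$|m(k_1,k_l,k_n)-y|\le a_1\wedge a_l+a_1\wedge a_n+a_l\wedge a_n.$$

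By dominated convergence, the norm of the right side is small if first $l$, and then $n$, is taken large. Thus $y\in K$, and $x=\sum c_jR_jy=y$. This proves that $\mathrm{Fix}(T)=K$.

*Step 3: divergence.* The iteration in the statement is $x_{n+1}=F_nx_n$, where

$$F_nx=(1-\sigma)x+\sigma\,\frac{h+nTx}{n+1}.$$

The map $F_n$ has Lipschitz constant at most $1-\sigma/(n+1)$.

Put $v_n=h/n+f(\log n)$. By (3.13), $Uv_n=(1+1/n)f(\log n)$, which has norm at most $1$. Suppose that $j^2\le\log n\le(j+1)^2$. Then $Uv_n$ is supported in $B_j$, so it is fixed by $R_1,\dots,R_j$. Therefore

$$\|Tv_n-Uv_n\|\le2\sum_{i>j}c_i=o(1/n).$$

Since the speed of $f$ tends to $0$, we get

$$F_nv_n=\Big(\frac{1-\sigma}n+\frac\sigma{n+1}\Big)h+f(\log n)+o(1/n)=v_{n+1}+o(1/n).$$

By Lemma 2.3, $\|x_n-v_n\|\to0$. Thus $x_n\to0$ in measure while $\|x_n\|\to\frac12$, and no subsequence converges in norm. □

**Remark 3.13.** Infinite dimension is needed in Theorem 3.12. The set $K=\{0\}$ has a corner, but in finite dimension (1.2) converges for this $K$ by compactness and Step 1 of the proof of Theorem 3.9. For nonconvex fixed point sets, we have shown that the absence of corners is sufficient for convergence. We do not claim that it is necessary.
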